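# Strongly Polynomial Algorithms for Robustness Beyond Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

The *robustness function* of a minimization problem gives the largest rise in its optimal value that a given budget can buy by raising weights. Frederickson and Solis-Oba computed it in strongly polynomial time for matroids with linear costs, and asked about non-matroid problems. We show that it can be evaluated at any given budget in strongly polynomial time for every 0/1 problem that is polynomially solvable for non-negative weights. The cost of raising each weight may be linear or convex piecewise quadratic; in the second case the exact answer involves one square root.

More generally, we treat any polytope in $\mathbb R^m$, given by an optimization oracle, whose edges are parallel to integer vectors with entries bounded by $K$. Our main tool finds the nearest point of such a polytope, in any diagonally weighted Euclidean norm, in a number of steps polynomial in $m$ and $\log K$. It also extends Tardos's theorem on combinatorial linear programs to separable convex quadratic programs with bounded variables.

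## 1 Introduction

The weights in an optimization problem are seldom known exactly, and many of them may change together. The robustness function measures the worst effect of such changes. Each element has a cost for raising its weight, and we ask how far a budget can push up the optimal value.

Frederickson and Solis-Oba [6] computed this function for the minimum weight bases of a matroid under linear costs. They also studied its evaluation at a single budget, and closed by asking whether robustness algorithms can be obtained for non-matroid problems. Evaluation is the natural goal in that generality. For shortest paths the function corresponds to the cost curve of a parametric flow [8], which can have exponentially many pieces [23].

Jüttner [15] gave a method for evaluation that needs a suitable strongly polynomial algorithm for the underlying linear program with upper bounds added to its variables. He applied it to polymatroid intersection and to circulations. Explicit linear programs with small coefficients are covered by Norton, Plotkin and Tardos [18]. Both approaches assume linear costs, and both need more than an algorithm for the problem itself. Perfect matchings, for example, have no linear program of polynomial size [19].

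We show that an algorithm for the problem itself is enough. If a 0/1 problem can be solved in polynomial time for non-negative weights, even weakly polynomial time, then its robustness function can be evaluated in strongly polynomial time (Theorem 6.1). Costs may be convex piecewise quadratic, which includes weighted Euclidean bounds on the perturbation. The result extends to polytopes with arbitrarily large vertices, provided that their edges have short integer directions (Theorem 3.1).

Quadratic costs are the main difficulty. Their coefficients enter the optimality conditions as a matrix, where the rounding method of Frank and Tardos [5] does not apply. Tardos [21] solves linear programs in a number of steps that depends only on the constraint matrix. The extension to quadratic programs by Granot and Skorin-Kapov [9] also depends on the size of the quadratic coefficients, and the scaling algorithm of Hochbaum and Shanthikumar [12] is weakly polynomial. Hochbaum [11] ruled out strongly polynomial algorithms for general convex costs and left the quadratic case open. Such algorithms are known for base polytopes, through the decomposition method of Fujishige [7], and for network flows, by a theorem of Végh [22]. We obtain one for every constraint matrix with small integer entries and bounded variables (Theorem 7.1). We know of no earlier algorithm of this generality.

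Our key idea is to apply Diophantine approximation to the unknown *gradient* at the optimum. We prove that the direction of this gradient can be approximated at a cost independent of the data, and that it exposes a proper face containing the optimum. The outer loop solves the problem on an affine hull and then rescales by the error, following Végh [22]. The subroutines come from Frank and Tardos [5] and from Grötschel, Lovász and Schrijver [10]; see [2, 14] for recent oracle algorithms in the same line. As in [15], the budget is handled by the parametric search of Megiddo [17].

Section 2 fixes terminology, and Section 3 presents the robustness algorithm. Sections 4 and 5 supply its main subroutine. Sections 6 and 7 treat 0/1 problems and quadratic programs.

## 2 Polytope Terminology

Let $E=\{1,\dots,m\}$, and let $P\subseteq\mathbb R^E$ be a non-empty rational polytope. Its *value function* is $f(x)=\min\{x\cdot y\mid y\in P\}$, and $P^x$ is the face on which the minimum is attained. The function $f$ is concave, and its supergradients at $x$ are the points of $P^x$. An *oracle* for $P$ takes an integer vector $x$ and returns a point of $P^x$. A *non-negative oracle* does so only for $x\ge0$. We write $\|\cdot\|$ for the maximum norm.

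For an integer $K\ge1$, let $\mathcal A$ be the set of non-zero integer vectors $a$ with $\|a\|\le K$. We call $P$ a *$K$-polytope* if each of its edges is parallel to a vector of $\mathcal A$. The function $f$ fails to be differentiable exactly on the normal cones of the edges. Hence $P$ is a $K$-polytope if and only if $f$ is linear on each cell cut out by the hyperplanes $a\cdot x=0$, $a\in\mathcal A$.

Polymatroids and 0/1 polytopes are 1-polytopes. A polytope $\{y\mid Ay\le h\}$ with a $\{0,\pm1\}$ matrix $A$ is an $m!$-polytope for every $h$. Faces, translates, positive multiples, products and Minkowski sums of $K$-polytopes are $K$-polytopes. We set
$$\kappa=m(mK)^m,$$
so that every subdeterminant of a matrix with rows in $\mathcal A$ is at most $\kappa/m$ in absolute value.

**Costs.** We are given weights $w\ge0$, coefficients $c,r\ge0$, and bounds $u\ge0$. We allow $u_e=\infty$ unless $c_e=r_e=0$. An increase $\delta$ costs
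$$\Phi(\delta)=\sum_e\bigl(c_e\delta_e+\tfrac12r_e\delta_e^2\bigr),\tag{1}$$
and the robustness function is
$$F(b)=\max\{f(w+\delta)-f(w)\mid 0\le\delta\le u,\ \Phi(\delta)\le b\}.$$
The model of [6] has $r=0$ and $u=\infty$.

Continuous, convex, non-decreasing piecewise quadratic costs that vanish at zero reduce to (1). Repeat coordinate $e$ of $P$ once for each piece, give each copy the cost and length of its piece, and put the weight $w_e$ on the first copy. This preserves $K$, and by convexity it is cheapest to fill the copies in order. The number of pieces then takes the place of $m$.

**Computation.** A rational number is *short* if its encoding length is bounded by a fixed polynomial in $m$ and $\log K$. An algorithm, which is given $K$, is *$K$-polynomial* if

- its number of arithmetic operations, comparisons and oracle calls is polynomial in $m$ and $\log K$;
- it passes only short vectors to the oracle; and
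- all its numbers have length polynomial in the lengths of the input, the longest vertex of $P$, and the longest oracle answer.

When $\log K$ is polynomial in $m$, such an algorithm is strongly polynomial relative to the oracle.

An algorithm is *linear* in certain inputs if the numbers computed from them, called *data*, are only added to other numbers, multiplied by numbers that are not data, and tested for sign. All other numbers depend on those inputs only through the outcomes of the sign tests.

We use two published results.

THEOREM 2.1. (LENSTRA, LENSTRA AND LOVÁSZ [16]) *Given $p\in\mathbb Q^m$ and a rational $0<\eta<1$, one can find in polynomial time an integer $1\le k\le2^{m^2}\eta^{-m}$ and a vector $v\in\mathbb Z^m$ with $\|kp-v\|\le\eta$.*

THEOREM 2.2. (GRÖTSCHEL, LOVÁSZ AND SCHRIJVER [10, Chapter 6]) *Let $Z\subseteq\mathbb R^m$ be a non-empty polytope whose vertices have encoding length at most a given $\nu$. Given a separation oracle for $Z$ whose answers have length polynomial in $m$, $\nu$ and the length of the query, one can find a point of $Z$ in oracle time polynomial in $m$ and $\nu$.*

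## 3 The General Algorithm

Fix a budget $b>0$. We may assume that $u$ is finite, since an infinite $u_e$ can be replaced by $b/c_e$ if $c_e>0$, and by $1+2b/r_e$ otherwise. For $\mu\ge0$ consider the Lagrangian problem
$$L(\mu):\qquad\max\{\mu f(w+\delta)-\Phi(\delta)\mid0\le\delta\le u\}.$$
Most of the work lies in the following lemma, whose proof is completed in Section 5.

LEMMA 3.1. *Let $P$ be a $K$-polytope with a non-negative oracle, and let $u$ be finite. There is a $K$-polynomial algorithm, linear in $\mu$, that solves $L(\mu)$ for $\mu>0$. There is also a $K$-polynomial algorithm, linear in $x$, that computes $f(x)$ for $x\ge0$.*

Call the first algorithm *lagrange*. We run it with $\mu$ left as a symbol, so that every datum has the form $\alpha+\beta\mu$.

**Algorithm** *evaluate*$(P,w,\Phi,u,b)$

1. Set $\mu_1\leftarrow0$, $\delta^1\leftarrow0$, and $\mu_2\leftarrow\infty$.
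2. Simulate *lagrange*$(\mu)$. Whenever it tests the sign of a non-constant datum with a root $\rho\in(\mu_1,\mu_2)$, compute $\delta\leftarrow$ *lagrange*$(\rho)$. If $\Phi(\delta)\le b$, set $(\mu_1,\delta^1)\leftarrow(\rho,\delta)$; otherwise set $(\mu_2,\delta^2)\leftarrow(\rho,\delta)$. Answer every test with the sign of the datum on the current interval $(\mu_1,\mu_2)$.
3. Let $\delta(\mu)$ be the affine function that the simulation returns.
4. If $\mu_2=\infty$, let both $\delta(\mu_2)$ and $\delta^2$ denote $\delta(\mu_1)$, and **return** this point if its cost is at most $b$.
5. **Return** a point of cost $b$ on the polygonal path $\delta^1,\ \delta(\mu_1),\ \delta(\mu_2),\ \delta^2$.

THEOREM 3.1. *Let $P$ be a $K$-polytope with a non-negative oracle. For weights $w\ge0$, costs (1) and a budget $b>0$, a $K$-polynomial algorithm computes $F(b)$ and an optimal increase exactly. The output is rational if $r=0$. Otherwise it lies in $\mathbb Q(\sqrt\Delta)$ for one rational $\Delta$ that the algorithm computes.*

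*Proof.* The simulation is a valid run of *lagrange* for every $\mu$ in the final interval $(\mu_1,\mu_2)$. So $\delta(\mu)$ solves $L(\mu)$ on that interval and, by continuity, at its finite ends.

If $\mu_2=\infty$, then $\delta(\mu)$ is bounded and affine, hence constant. Letting $\mu\to\infty$ shows that it maximizes $f(w+\delta)$ over $0\le\delta\le u$. Thus Step 4 is correct.

In Step 5 the path starts with cost at most $b$ and ends with cost above $b$. A point $\delta$ of cost $b$ is found by solving a quadratic equation on one segment, and the equation is linear if $r=0$. The optimal set of each $L(\mu)$ is convex, so every point of the path solves $L(\mu)$ for some $\mu$. For our point $\mu>0$, because solutions of $L(0)$ have cost zero. Any increase $\delta'$ within the budget then satisfies
$$\mu f(w+\delta')\le\mu f(w+\delta)-b+\Phi(\delta')\le\mu f(w+\delta).$$
Hence $\delta$ is optimal. Lemma 3.1 gives $f(w)$ and $f(w+\delta)$, since signs in $\mathbb Q(\sqrt\Delta)$ can be tested with rational arithmetic.

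Each simulated step causes at most one further run of *lagrange*. These runs affect the simulation only through signs, so all numbers keep polynomial length. □

COROLLARY 3.1. *Suppose also that $r=0$ and $c>0$. If $F$ has $k$ breakpoints in $(0,b)$, they can all be found by $O(k+1)$ runs of $K$-polynomial algorithms.*

*Proof.* The function $F$ is concave, non-decreasing and piecewise linear, so we use the method of Eisner and Severance [4]. Start with its points at $0$ and $b$. If the chord between consecutive known points is horizontal, it lies on the graph. If it has slope $\lambda>0$, solve $L(1/\lambda)$. This either shows that the chord lies on the graph or gives a point of the graph strictly above it.

A new point is a breakpoint, or is the first point found on a piece of slope $\lambda$. So there are at most $2k+1$ new points. Breakpoints and slopes of $F$ have polynomial length, and therefore so do all these points. □

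## 4 Finding a Nearest Point

Let $q\in\mathbb Q^E$ be positive, let $D=\operatorname{diag}(q)$, and write $q(g)=\sum_eq_e|g_e|$. The *nearest point* of $P$ is the point $y^*\in P$ that minimizes $\sum_ey_e^2/q_e$. We call $x^*=D^{-1}y^*$ its *gradient*. The optimality condition is $y^*\in P^{x^*}$. Equivalently, $x^*$ is the unique maximizer of
$$f(x)-\tfrac12\,x\cdot Dx.\tag{2}$$

In this section $P$ is a $K$-polytope with an oracle for all integer vectors. Let $\pi$ be the piecewise linear function that interpolates $t^2/2$ at the integers. For $j\in E$, let
$$C_j=\{d\in[-1,1]^E\mid d_e=0\text{ whenever }q_e>q_j\}.$$
Set $\Lambda=2^{m^2}(4\kappa)^m$ and $R=5m\kappa^2\Lambda$. Both numbers are short.

**Algorithm** *nearest*$(P,q)$

1. Set $Q\leftarrow P$.
2. Compute the nearest point $\hat y$ of the affine hull of $Q$. Let $\hat f$ be the value function of $Q-\hat y$.
3. Compute $\tau=\max_j\max\{\hat f(d)/q_j\mid d\in C_j\}$. If $\tau=0$, **return** $\hat y$.
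4. Find a maximizer $z\in\mathbb R^E$ of $\hat f(z)-(\tau/R)\sum_eq_e\pi(z_e)$.
5. Apply Theorem 2.1 to $z/\|z\|$ with $\eta=1/(4\kappa)$, obtaining $k$ and $v$.
6. Set $Q\leftarrow Q^v$ and go to Step 2.

Step 3 estimates the largest gain per unit of cost. It plays the part of the search for a set of smallest *rate* in [6].

As an example, let $P$ have vertices $(1,0)$, $(0,1)$ and $(1,1)$, and let $q=(1,t)$ with $t>1$. Then $y^*=(1,t)/(1+t)$, and about $\log t$ bits are needed to tell it from the vertex $(0,1)$. The gradient, however, has direction $(1,1)$ for every $t$. The first round finds $\tau=1/t$ and a positive multiple $v$ of $(1,1)$, so $Q$ becomes the edge from $(1,0)$ to $(0,1)$. The second round returns $\hat y=y^*$.

### 4.1 Finding a Smaller Face

We say that $g$ *conforms* to $x$ if $a\cdot x\ge0$ implies $a\cdot g\ge0$ for all $a\in\mathcal A$. In that case $-g$ conforms to $-x$.

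LEMMA 4.1.

1. *If $g$ conforms to $x$, then $P^x\subseteq P^g$ for every $K$-polytope $P$.*
2. *For every $x\ne0$ there is an integer vector $g\ne0$ that conforms to $x$ and satisfies $\|g\|\le\kappa$ and $g\cdot Dx\ge\|x\|\,q(g)/\kappa$.*

*Proof.* A vertex lies in $P^x$ exactly when $a\cdot x\ge0$ for the direction $a$ of each edge leaving it. This proves the first part.

The vectors that conform to $x$ form a polyhedral cone containing $x$. The cone lies in one orthant, because $\mathcal A$ contains the unit vectors and their negatives. By Cramer's rule its extreme rays are spanned by integer vectors of norm at most $\kappa/m$. By Carathéodory's theorem, $x$ is a non-negative combination of at most $m$ of them. Let $g$ be one with the largest coefficient $t$. Then $t\ge\|x\|/\kappa$. No cancellation occurs in the combination, so $g_ex_e\ge tg_e^2\ge t|g_e|$ for all $e$. Multiply by $q_e$ and add. □

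Concavity of $f$ gives $(x'-x)\cdot(y'-y)\le0$ whenever $y\in P^x$ and $y'\in P^{x'}$. The next lemma allows us to replace $x'-x$ by any conforming vector.

LEMMA 4.2. *If $y\in P^x$, $y'\in P^{x'}$, and $g$ conforms to $x'-x$, then $g\cdot(y'-y)\le0$.*

*Proof.* Let $d=x'-x$. Choose $0=t_0<\dots<t_n=1$ so that $P^{x+td}$ is a fixed face $G_i$ for $t_{i-1}<t<t_i$. Let $H_i=P^{x+t_id}$. Then $G_i=(H_{i-1})^d=(H_i)^{-d}$.

By Lemma 4.1, the points of $G_i$ minimize $g$ over $H_{i-1}$ and maximize $g$ over $H_i$. So every value of $g$ on $H_{i-1}$ is at least every value of $g$ on $H_i$. The claim follows because $y\in H_0$ and $y'\in H_n$. □

This yields a proximity bound of the kind proved in [12] for explicit constraint matrices. It involves neither $q$ nor the size of the vertices.

LEMMA 4.3. *If $y\in P^x$ and $\|D^{-1}y-x\|\le s$, then $\|x-x^*\|\le\kappa s$.*

*Proof.* Suppose $x\ne x^*$, and take $g$ from Lemma 4.1 for the vector $x-x^*$. By Lemma 4.2,
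$$0\ge g\cdot(y-y^*)=g\cdot D(x-x^*)+g\cdot(y-Dx)\ge\Bigl(\frac{\|x-x^*\|}{\kappa}-s\Bigr)q(g).$$
Since $q(g)>0$, the bound follows. □

In the next two lemmas we fix one round of *nearest*. Let $S=Q-\hat y$, let $\bar y$ be the nearest point of $S$, and let $\bar x=D^{-1}\bar y$. The affine hull of $S$ contains $0$. By the Pythagorean theorem, $\hat y+\bar y$ is the nearest point of $Q$.

LEMMA 4.4. *We have $\tau/m\le\|\bar x\|\le\kappa^2\tau$. In particular, if $\tau=0$ then $\hat y$ is the nearest point of $Q$.*

*Proof.* For $d\in C_j$ we have $\hat f(d)\le d\cdot D\bar x\le mq_j\|\bar x\|$. This gives the first inequality.

Since $\tau\ge0$, we may assume $\bar x\ne0$ for the second. Take $g$ from Lemma 4.1 for $\bar x$, and let $j$ maximize $q_j$ on the support of $g$. Then $g/\kappa\in C_j$ and $q(g)\ge q_j$. Also $\bar y\in S^{\bar x}\subseteq S^g$. Therefore
$$\tau\ge\frac{\hat f(g)}{\kappa q_j}=\frac{g\cdot D\bar x}{\kappa q_j}\ge\frac{\|\bar x\|}{\kappa^2}.\qquad\square$$

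LEMMA 4.5. *Suppose $\tau>0$. Every maximizer in Step 4 satisfies $0<\|z\|\le2\kappa^2R$. The vector $v$ satisfies $\|v\|\le\Lambda$, and $Q^v$ is a proper face of $Q$ that contains the nearest point of $Q$.*

*Proof.* Let $s=\tau/R$. A maximizer $z$ exists because $\pi$ grows quadratically. Every subgradient of $\pi$ at $t$ is within $1/2$ of $t$. So the optimality of $z$ gives a point $y\in S^z=S^{sz}$ with $\|D^{-1}y-sz\|\le s$. By Lemma 4.3,
$$\|z-\bar x/s\|\le\kappa.$$
Lemma 4.4 gives $R/m\le\|\bar x\|/s\le\kappa^2R$. Hence $4\kappa^2\Lambda\le\|z\|\le2\kappa^2R$.

In Step 5 we have $1\le k\le\Lambda$. The integer $\|v\|$ is within $1/4$ of $k$, so it equals $k$. Put $\gamma=k/(s\|z\|)$. Then
$$\|\gamma\bar x-v\|\le\frac{k\kappa}{\|z\|}+\frac1{4\kappa}\le\frac1{2\kappa}.\tag{3}$$
If $a\in\mathcal A$ and $a\cdot\bar x\ge0$, then (3) gives $a\cdot v\ge-mK/(2\kappa)>-1$. As $a\cdot v$ is an integer, it is non-negative. Thus $v$ conforms to $\bar x$, and $\bar y\in S^v$ by Lemma 4.1. So $Q^v$ contains the nearest point of $Q$.

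Suppose that $S^v=S$, and take $g$ from Lemma 4.1 for $v$. Then $S^g=S$, so $g$ is constant on the affine hull of $S$. That hull contains $0$, and thus $g\cdot\bar y=0$. But (3) gives
$$\gamma\,g\cdot\bar y=g\cdot Dv+g\cdot D(\gamma\bar x-v)\ge\Bigl(\frac1\kappa-\frac1{2\kappa}\Bigr)q(g)>0.$$
This contradiction shows that the face is proper. □

The last argument is a form of Stewart's bound on scaled projections [20].

### 4.2 Implementing a Round

For integer vectors $v_1,\dots,v_n$ and a bound $N$, define
$$\operatorname{lex}_N(v_1,\dots,v_n)=\sum_iT^{n-i}v_i,\qquad T=2+N\max_i\|v_i\|.$$
If $a$ is an integer vector with $\|a\|_1\le N$, its product with this vector has the sign of the first non-zero $a\cdot v_i$, and is zero if there is none. The same holds for every larger $T$.

The following decomposition is due to Frank and Tardos [5]. We repeat its proof to show that the algorithm can be made linear.

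LEMMA 4.6. *Given $g\in\mathbb R^m$ and an integer $N\ge1$, an algorithm linear in $g$ finds integer vectors $v_1,\dots,v_n$, with $n\le m$ and $\|v_i\|\le2^{m^2}(4N)^m$, such that*

1. *$g$ lies in their span, and*
2. *for each integer $a$ with $\|a\|_1\le N$, the number $a\cdot g$ has the sign of the first non-zero $a\cdot v_i$, and is zero if there is none.*

*The number of steps is polynomial in $m$ and $\log N$.*

*Proof.* If $g=0$, stop. Otherwise let $\eta=1/(4N)$ and $\beta=2^{m^2}\eta^{-m}$. Find a dyadic vector $p$ within $\eta/\beta$ of $g/\|g\|$ by binary search. This only compares the entries $g_e$ with rational multiples of $\|g\|$. Theorem 2.1 applied to $p$ gives $k\le\beta$ and $v_1$ with
$$\bigl\|\,kg/\|g\|-v_1\bigr\|\le1/(2N).$$

Let $g'=kg-\|g\|v_1$. It vanishes wherever $g_e\in\{0,\pm\|g\|\}$, so its support is smaller than that of $g$. If $a\cdot v_1\ne0$, then $a\cdot g$ has the same sign. If $a\cdot v_1=0$, then $a\cdot g'=k\,a\cdot g$. Continue with $g'$. □

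Call a concave function *gridded* if it is affine on each cell cut out by the hyperplanes $a\cdot z=0$, $a\in\mathcal A$, and $z_e=i$, $i\in\mathbb Z$. The functions in Steps 3 and 4 are gridded. We maximize them by the approach used in [10] for submodular functions.

LEMMA 4.7. *Let $\psi$ be gridded, and let $C$ be a non-empty box with short integer bounds. Given a subroutine that returns the value and a supergradient of $\psi$ at a point, one can find a short maximizer of $\psi$ over $C$. The number of steps is polynomial in $m$ and $\log K$, only short points are queried, and the algorithm is linear in the answers.*

*Proof.* Let $C\subseteq[-U,U]^m$, where $U\ge1$ is a short integer, and let $Z$ be the polytope of maximizers. Each vertex of $Z$ is a vertex of the arrangement above. Its coordinates therefore have a common denominator of at most $\kappa/m$.

Run the algorithm of Theorem 2.2 for $Z$, and answer a query $z$ as follows. If $z\notin C$, return a violated bound. Otherwise obtain a supergradient $g$. If $g=0$, then $z$ is optimal and we stop. If not, let $h$ be the least common denominator of $z$, and let $N=2\kappa Uh$. Apply Lemma 4.6, form $\bar g=\operatorname{lex}_N(v_1,\dots,v_n)$, and report that $\bar g\cdot(z'-z)>0$ for all $z'\in Z$. This answer has length polynomial in $m$, $\log K$ and the length of $z$.

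The answer is correct whenever $z\notin Z$. Indeed, each vertex $z'$ of $Z$ then has $g\cdot(z'-z)\ge\psi(z')-\psi(z)>0$. A positive multiple of $z'-z$ is an integer vector of $\ell_1$ norm at most $N$, so $\bar g\cdot(z'-z)>0$ as well.

Stop the run at the time bound of Theorem 2.2. Either some query was in $Z$, or all answers were correct and the run produced a point of $Z$. Return the best point of $C$ among those queried or produced. □

THEOREM 4.1. *Given a $K$-polytope with an oracle and a positive rational vector $q$, algorithm nearest finds the nearest point. It is $K$-polynomial, and linear in the answers of the oracle.*

*Proof.* By Lemmas 4.4 and 4.5, the algorithm returns $y^*$ within $m+1$ rounds. It remains to implement a round.

*An oracle for $Q$.* Let $v_1,\dots,v_n$ be the vectors chosen in the earlier rounds, and let $d$ be an integer vector. Query $P$ with $\operatorname{lex}_{mK}(v_1,\dots,v_n,d)$. By Lemma 4.1, the optimal face does not change when $T$ is increased, so it equals $Q^d$. The query is short if $d$ is short. For rational $d$, first clear denominators.

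*The affine hull.* Let $V$ be the linear space parallel to $Q$. It is spanned by vectors of $\mathcal A$, so $V^\perp$ is spanned by integer vectors of $\ell_1$ norm at most $\kappa$. We grow a subspace $W\subseteq V$, starting from $\{0\}$.

For each $d$ in a short integer basis of $W^\perp$, obtain $y\in Q^d$ and $y'\in Q^{-d}$. If $d\cdot y=d\cdot y'$ in every case, then $W=V$. Otherwise some difference $y'-y$ lies in $V\setminus W$. Decompose it by Lemma 4.6 with $N=\kappa$. By property 2 all the resulting vectors lie in $V$, and by property 1 one of them lies outside $W$. Add that vector to $W$.

This produces a short matrix $B$ whose columns are a basis of $V$. For any oracle answer $y^0\in Q$,
$$\hat y=y^0-B\,(B^{T}D^{-1}B)^{-1}B^{T}D^{-1}y^0.\tag{4}$$

*The other steps.* One call to the oracle for $Q$ gives the value and a supergradient of $\hat f$. Steps 3 and 4 therefore take $m+1$ applications of Lemma 4.7. In Step 4 we use the box $\|z\|\le2\kappa^2R$. Step 5 involves only short numbers.

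*Lengths and linearity.* Only the short vectors $v_i$ pass from one round to the next. Apart from the evaluation of (4), every datum in a round is a combination, with short coefficients, of numbers
$$(y-\hat y)_i,\qquad(y-\hat y)_i/q_j,\qquad(y-\hat y)_i\,q_e/q_j,\tag{5}$$
where $y$ ranges over the oracle answers. Thus all lengths are polynomial. Data are multiplied only by numbers computed from $q$ and from short numbers, so the algorithm is linear. □

## 5 Solving the Lagrangian Problem

Problem $L(\mu)$ differs from (2) in three ways. It has bounds, some quadratic coefficients may vanish, and its oracle accepts only non-negative vectors. One infinitesimal $\varepsilon$ deals with all three.

LEMMA 5.1. *Suppose that a $K$-polytope and a positive vector $q$ depend on a small parameter $\varepsilon>0$. Suppose that all $q_e$, all $1/q_e$ and the oracle answers are rational functions of $\varepsilon$, of degree $O(m)$ over one fixed denominator, and that each answer is correct for all small $\varepsilon$. Then a $K$-polynomial algorithm finds rational functions that equal $y^*$ and $x^*$ for all small $\varepsilon$. It is linear in the coefficients of the numerators of the answers.*

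*Proof.* Run *nearest* with $\varepsilon$ as a symbol. Decide the sign of a rational function from the lowest non-zero coefficients of its numerator and denominator. There are finitely many tests, so this is a valid run for every sufficiently small $\varepsilon>0$.

By (4), (5) and Cramer's rule, the data of a round can be kept over one denominator that does not involve the numerators of the answers. All degrees are polynomial in $m$, and all coefficients have polynomial length. The determinants in (4) can be computed by interpolation. Hence each step takes polynomially many operations on coefficients, and linearity is preserved. □

*Proof of Lemma 3.1.* To compute $f(x)$, decompose $x$ by Lemma 4.6 with $N=mK$, and form $x'=\operatorname{lex}_N(v_1,\dots,v_n)$. The vectors $x$ and $x'$ conform to each other. So $x'\ge0$ and $P^{x'}=P^x$, and one oracle call gives $f(x)$.

We turn to $L(\mu)$. Substitute $x=w+\delta$, and let $\ell_e=c_e-r_ew_e$. We must maximize
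$$G(x)=\mu f(x)-\ell\cdot x-\tfrac12\sum_er_ex_e^2$$
over the box $X=[w,w+u]$.

Write $t^+=\max\{t,0\}$, and apply this to vectors by coordinates. For small $\varepsilon$, the polytope
$$P_\varepsilon=(P+\mathbb R_+^E)\cap(-\infty,1/\varepsilon]^E$$
contains $P$. To minimize $x$ over it, take a point of $P^{x^+}$ and raise to $1/\varepsilon$ the coordinates with $x_e<0$. So the non-negative oracle for $P$ gives a full oracle for $P_\varepsilon$, whose value function is
$$f_\varepsilon(x)=f(x^+)-\varepsilon^{-1}\sum_e(-x_e)^+.$$
The signs of the products $a\cdot x$, $a\in\mathcal A$, determine those of the products $a\cdot x^+$. Hence $f_\varepsilon$ is linear on each cell, and $P_\varepsilon$ is a $K$-polytope. Moreover $f_\varepsilon\le f$, with equality on $X$.

Introduce variables $z,z'\in\mathbb R^E$ and the penalty
$$p(x,z,z')=\sum_e\Bigl[(z_e-x_e)^++(x_e-z'_e)^++\tfrac12(z_e-w_e)^2+\tfrac12(z'_e-w_e-u_e)^2\Bigr].$$
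Consider the unconstrained maximization of
$$\mu f_\varepsilon(x)-\ell\cdot x-\tfrac12\sum_e(r_e+\varepsilon)x_e^2-\varepsilon^{-1}p(x,z,z').\tag{6}$$
Up to an additive constant, (6) has the form (2) in dimension $3m$. The entries of $q$ are the numbers $r_e+\varepsilon$ and $1/\varepsilon$. The polytope is a translate of the Minkowski sum of $\mu P_\varepsilon\times\{0\}$ and $2m$ segments, each parallel to a difference of two unit vectors. It is therefore a $K$-polytope. Its oracle answers have coordinates $\alpha+\beta/\varepsilon$, where $\alpha$ and $\beta$ are affine in $\mu$. Lemma 5.1 gives the maximizer $(x,z,z')$ as a rational function of $\varepsilon$, by an algorithm linear in $\mu$.

Let $x^\circ$ maximize $G$ over $X$. Comparing the maximizer of (6) with $(x^\circ,w,w+u)$ yields
$$0\le\varepsilon^{-1}p(x,z,z')\le G(x)-G(x^\circ)+\tfrac\varepsilon2\,x^\circ\cdot x^\circ.\tag{7}$$
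Let $\sigma$ be the $\ell_1$ distance from $x$ to $X$. Since $|t|\le(1+t^2)/2$, we have $p\ge\sigma-m$. Since $G$ is concave, the right side of (7) is $O(1+\sigma)$. It follows that $x$ stays bounded as $\varepsilon\to0$. Being a rational function, it has a limit $\tilde x$.

Now (7) gives $p\to0$, so $\tilde x\in X$. It also gives $G(\tilde x)\ge G(x^\circ)$. Thus $\tilde x-w$ solves $L(\mu)$. Each coordinate of $\tilde x$ is a coefficient of a numerator divided by the lowest non-zero coefficient of the denominator. The denominator is not a datum, so this last step is also linear in $\mu$. □

## 6 Zero-One Problems

A *0/1 problem* assigns to each instance $I$ a non-empty family of subsets of a set $E$, where $|E|\le|I|$. Weights and costs are given separately from $I$. We take $P$ to be the convex hull of the incidence vectors of the family.

THEOREM 6.1. *For any 0/1 problem the following are equivalent.*

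1. *A minimum weight member can be found in polynomial time for non-negative integer weights.*
2. *For all $w\ge0$, costs (1) and budgets $b>0$, the value $F(b)$ can be computed in strongly polynomial time, in the exact form of Theorem 3.1.*
3. *The value $F(b)$ can be computed in polynomial time for linear costs with finite bounds $u$.*

*Proof.* Assume statement 1, and apply Theorem 3.1 with $K=1$. Every oracle query has length polynomial in $m$. So each is answered in time polynomial in $|I|$, whatever the sizes of $w,c,r,u$ and $b$. This proves statement 2, which implies statement 3.

Assume statement 3, and let $x\ge0$ be an integer vector. Take $w=0$, $c_e=1$, $u_e=2^mx_e+2^{e-1}$ and $b=\sum_eu_e$. Then $F(b)=f(u)$, and the last $m$ binary digits of this number describe a member of minimum $x$-weight. □

The theorem applies, for example, to perfect matchings in general graphs, to $T$-joins, to minimum cuts, and to vertex covers of perfect graphs (see [10]). It also applies to linear matroid parity over a fixed finite field [13].

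## 7 Separable Quadratic Programs

The nearest point algorithm can also handle linear side constraints with small coefficients and arbitrary right-hand sides.

THEOREM 7.1. *Let $P\subseteq\mathbb R^m$ be a $K$-polytope with an oracle. Let $A$ be an integer $n\times m$ matrix with entries at most $K$ in absolute value, and let $h$, $\ell$ and $r\ge0$ be rational vectors. The program*
$$\min\Bigl\{\sum_e\bigl(\ell_ey_e+\tfrac12r_ey_e^2\bigr)\Bigm|y\in P,\ Ay=h\Bigr\}$$
*can be solved exactly, or shown infeasible, in a number of steps polynomial in $m$, $n$ and $\log K$, on numbers of polynomial length.*

*Proof.* Let $\varphi$ be the objective, and let $y(\varepsilon)$ minimize
$$\sum_e(r_e+\varepsilon)\Bigl(y_e+\frac{\ell_e}{r_e+\varepsilon}\Bigr)^2+\frac1\varepsilon\|Ay-h\|_2^2$$
over $P$. This is a nearest point problem for a translate of $\{(y,Ay)\mid y\in P\}$, which is an $mK^2$-polytope. A query $(x,x')$ for it is answered by querying $P$ with $x+A^Tx'$. So Lemma 5.1 gives $y(\varepsilon)$ as a rational function. It is bounded, and hence has a limit $\tilde y\in P$ as $\varepsilon\to0$.

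For every feasible $y^\circ$,
$$\varphi(y(\varepsilon))+\frac1{2\varepsilon}\|Ay(\varepsilon)-h\|_2^2\le\varphi(y^\circ)+\frac\varepsilon2\|y^\circ\|_2^2.$$
As $\varphi$ is bounded on $P$, this implies $A\tilde y=h$ and $\varphi(\tilde y)\le\varphi(y^\circ)$. We return $\tilde y$ if $A\tilde y=h$, and report infeasibility otherwise. □

COROLLARY 7.1. *Separable convex quadratic functions can be minimized in strongly polynomial time over*

1. *the sets $\{y\mid Ay=h,\ l\le y\le u\}$, where $l$ and $u$ are finite and the entries of $A$ are integers of length polynomial in the dimensions of $A$;*
2. *the intersection of two polymatroids given by value oracles; and*
3. *submodular flows with finite capacities, for a submodular function given by a value oracle on all subsets.*

*Proof.* In the first case let $P$ be the box. In the second, let $P$ be the product of the polymatroids, and let $A$ equate the two factors. In the third, let $P$ be the product of the capacity box and the base polytope, and let $A$ equate the boundary of the flow with the base. The greedy algorithm supplies the oracles. □

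The first case includes multicommodity flows with a convex quadratic cost on the total flow of each arc. By the potential function of [1], it therefore gives a strongly polynomial algorithm for multicommodity traffic equilibria with affine travel times whose coefficients are non-negative.

## 8 Conclusions

For 0/1 problems with linear or convex piecewise quadratic costs, polynomial solvability is all that is needed to evaluate the robustness function in strongly polynomial time. This answers the closing question of [6] as far as evaluation is concerned. For linear costs, the breakpoints can also be listed in strongly polynomial time per breakpoint.

Our algorithms use the ellipsoid method and lattice reduction, and their running times have high degree. We claim no speedup for the matroids treated in [6]. A combinatorial implementation of *nearest* would be of interest.

Removing the dependence on $\log K$ from Theorem 4.1 would be much harder. Linear programming reduces in strongly polynomial time to finding the nearest point of a simplex [3], so such a result would give a strongly polynomial algorithm for all linear programs.
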